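\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\Vor}{\mathrm{Vor}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Asymmetric $k$-center Clustering under\\ Local and Pairwise Perturbation Resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric $k$-center has no constant-factor approximation unless $P=NP$. Balcan, Haghtalab, and White showed that it can nevertheless be solved exactly when the optimal clustering survives every $2$-perturbation of the distances, and that the factor $2$ is tight. If only one cluster is resilient, their guarantee weakens to a superset of that cluster, unless its neighbors are resilient too.

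We show that, at the same tight factor, nothing has to be assumed about the rest of the data. First, we give a polynomial-time algorithm whose output contains \emph{every} $2$-perturbation resilient cluster \emph{exactly} and is an $O(\log^* k)$-approximation on every input. Second, we go down to single pairs of points. In polynomial time we label every pair ``together'' or ``apart'', and the label is correct whenever no $2$-perturbation changes the status of that one pair. Either result implies the theorem of Balcan, Haghtalab, and White.

We also let perturbations move an $\epsilon$ fraction of the points. If no point reaches two optimal centers within the optimal radius, we recover each $(2,\epsilon)$-resilient cluster, and every $(2,\epsilon)$-resilient clustering, up to $O(\epsilon n)$ points. The second guarantee needs no lower bound on cluster sizes. Some side condition is unavoidable: for all constants $\alpha\ge1$, $\epsilon>0$, and $\gamma<1/2$, finding a $\gamma$-close clustering of an $(\alpha,\epsilon)$-resilient asymmetric instance is NP-hard.
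\end{abstract}

\section{Introduction}

In $k$-center clustering we choose $k$ of the input points as centers so that the largest distance from a center to a point it serves is as small as possible. The best worst-case approximation ratio is $2$ for symmetric distances \cite{gonzalez,hs} and $\Theta(\log^* k)$ for asymmetric ones \cite{archer,chuzhoy}. Beyond worst-case analysis asks what more can be done when the data has a pronounced cluster structure. A standard way to express such structure is the $\alpha$-perturbation resilience of Bilu and Linial \cite{bl}: stretching each distance by a factor of at most $\alpha$ must leave the optimal clustering as it is. The main theorem of Balcan, Haghtalab, and White \cite{bhw} is that even asymmetric $k$-center can be solved exactly for $\alpha=2$, while no smaller $\alpha$ suffices unless $NP=RP$.

One ambiguous point is enough to falsify this hypothesis. Balcan et al.\ therefore asked for algorithms that recover whichever part of the data is stable. For symmetric distances they gave a complete answer. Every $2$-approximate solution is optimal for some $2$-perturbation, so it displays every feature of the optimal clustering that $2$-perturbations preserve. For asymmetric distances a $2$-approximation is out of reach, and their answer is partial. A resilient cluster is returned inside a possibly larger set, and it is returned exactly if all neighboring clusters are resilient as well. To our knowledge, these are still the best local guarantees for the problem.

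In this work we show that the stable features of an asymmetric instance can be found without computing a $2$-approximation. A fractional solution carries enough information about the $2$-approximate solutions, even though we cannot round it to one.

\subsection{Our results and techniques}

Our algorithms are deterministic, are not told the optimal radius $r^*$, and need resilience only against metric perturbations. Table~\ref{tab:results} compares them with earlier work.

\paragraph{Local perturbation resilience.}
In Section~\ref{sec:local} we compute an $O(\log^* k)$-approximate clustering that contains every $2$-resilient cluster. We solve the standard linear program and link each point to its nearest unit of fractional centers. Every resilient cluster turns out to be a connected component of mass exactly one in the resulting graph. Such components can be split off before the rest of the solution is rounded.

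\paragraph{Pairwise perturbation resilience.}
An instance can be almost entirely stable and still have no resilient cluster. In Section~\ref{sec:pairs} we show that for any instance and any set $W$ of points, we can cluster $W$ in time $n^{O(|W|)}$ exactly as some optimal solution of some $2$-perturbation does. Taking $|W|=2$ decides every resilient pair. The main tool is an extension lemma: a partial choice of centers that stays fractionally feasible under a bounded look-ahead is part of a $2$-approximation.

\paragraph{$(2,\epsilon)$-perturbation resilience.}
In Section~\ref{sec:eps} each perturbation may move its own set of $\epsilon n$ points, so no fixed set of points need be stable. We assume that the instance is \emph{separated}, meaning that no point reaches two optimal centers within $r^*$. Every $2$-resilient instance is separated. We give a test for pairs that agrees, with constant probability, with a random $2$-approximate solution which we never sample. This bounds our error by a constant times the instability, both for each cluster and in total. The constants are large and we have not optimized them. The $(3,\epsilon)$ result of \cite{bhw} has a different side condition and a smaller error, so neither result contains the other.

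\paragraph{Hardness without a side condition.}
In Section~\ref{sec:hard} we show that $(\alpha,\epsilon)$-resilience alone does not allow even a $0.49$-close clustering, for any constants $\alpha$ and $\epsilon>0$. For symmetric distances, $(2,\epsilon)$-resilience alone gives an $\epsilon$-close clustering. So the two problems, which are equally tractable at $\epsilon=0$, differ for every $\epsilon>0$.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3cm}|p{4.8cm}|p{5cm}|c|}
\hline
\textbf{Resilient object} & \textbf{Known \cite{bhw}} & \textbf{This paper ($\alpha=2$)} & \textbf{Theorem}\\ \hline\hline
One cluster & $\alpha=2$: a superset, or exact if its neighbors are resilient; ratio $O(\log^* n)$ & exact; ratio $O(\log^* k)$ & \ref{thm:local}\\ \hline
One pair & none & exact & \ref{thm:tuples}\\ \hline
One cluster, up to $\epsilon n$ points & none & error $O(\epsilon n)$, if separated & \ref{thm:eps}\\ \hline
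The clustering, up to $\epsilon n$ points & $\alpha=3$: error $\epsilon n$, if all clusters have size $>2\epsilon n$ & error $O(\epsilon n)$, if separated; any cluster sizes & \ref{thm:eps}\\ \hline
\end{tabular}
\caption{Polynomial-time guarantees for asymmetric $k$-center.}\label{tab:results}
\end{table}

\subsection{Related work}

\paragraph{Clustering.}
Panigrahy and Vishwanathan \cite{pv} gave an $O(\log^* n)$-approximation for asymmetric $k$-center. Like them, we use the fact that a point within $r^*$ of an optimal center is within $2r^*$ of its whole cluster. Archer \cite{archer} obtained ratio $O(\log^* k)$ by rounding the linear program used here. Chuzhoy et al.\ \cite{chuzhoy} proved a matching lower bound by stacking the hypergraphs of Dinur et al.\ \cite{dgkr} in layers. Our reduction is built on their layered instance.

\paragraph{Perturbation resilience.}
For symmetric center-based objectives, exact algorithms were given for $\alpha=3$ \cite{abs}, then $\alpha=1+\sqrt2$ \cite{bliang}, and then $\alpha=2$ \cite{amm}. The $(\alpha,\epsilon)$ variant comes from \cite{bliang} and the metric variant from \cite{amm}. Local resilience was introduced by Balcan and White \cite{bw}, whose asymmetric results appear as Theorems 5.2 and 5.6 of \cite{bhw}. The work closest to ours in technique is that of Chekuri and Gupta \cite{cg}, who proved that the linear program is integral when the \emph{whole} asymmetric instance is $2$-resilient. Lemma~\ref{lem:component} can be read as a local form of their theorem.

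\paragraph{Other stability notions.}
Makarychev, Makarychev, and Vijayaraghavan \cite{mmv} analyzed relaxations of stable cut problems through randomized rounding, and Section~\ref{sec:eps} uses this idea. Lang, Sontag, and Vijayaraghavan \cite{lsv} showed that a linear program recovers stable blocks in MAP inference. Our separation condition holds whenever $k-1$ centers cost more than twice as much as $k$ centers, which is a $k$-center analogue of the condition of Ostrovsky et al.\ \cite{orss}.

\section{Preliminaries and basic properties}\label{sec:prelim}

An instance is a set $S$ of $n$ points, an integer $1\le k<n$, and a distance $d\ge0$ that vanishes exactly on pairs $(u,u)$ and satisfies $d(u,w)\le d(u,v)+d(v,w)$. We do not assume symmetry. The cost of a set $Y$ of $k$ distinct centers is $\max_{p\in S}\min_{u\in Y}d(u,p)$. A clustering is \emph{optimal} if it arises from a center set of minimum cost by sending each point to a nearest center. As in \cite{bhw}, every way of breaking ties counts. We fix optimal centers $X=\{c_1,\dots,c_k\}$, with cost $r^*>0$ and clustering $\OPT=\{C_1,\dots,C_k\}$. We write
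\[
\In_r(p)=\{u\in S: d(u,p)\le r\},\qquad A_i=\In_{r^*}(c_i).
\]

Each point $p$ ranks the points $u\in S$ by increasing $d(u,p)$, with ties broken in a fixed way. We denote this order by $\prec_p$ and put $\Pre_p(u)=\{v:v\prec_p u\}$. For a center set $Y$, let $Y(p)$ be its first element under $\prec_p$, and let $\Vor(Y)$ be the partition of $S$ according to $Y(p)$. Each cluster of $\Vor(Y)$ contains exactly one point of $Y$.

For partitions $\mathcal P,\mathcal Q$ of $S$, let $\dist(\mathcal P,\mathcal Q)$ be the least number of points whose removal makes them equal. This satisfies the triangle inequality. It equals $n$ minus the largest total overlap of a matching between the parts, so it is the usual misclassification count and is computable in polynomial time. Two partitions are \emph{$\epsilon$-close} if their distance is at most $\epsilon n$.

\subsection{Local and pairwise perturbation resilience}

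An \emph{$\alpha$-perturbation} is a function $d'$ with $d\le d'\le\alpha d$. It is \emph{metric} if it satisfies the triangle inequality. An \emph{$\alpha$-perturbed optimum} is an optimal clustering of a metric $\alpha$-perturbation. In particular, $\OPT$ is one.

\begin{definition}[Metric perturbation resilience]\leavevmode
\begin{enumerate}
\item The instance is \emph{$(\alpha,\epsilon)$-MPR} if every $\alpha$-perturbed optimum is $\epsilon$-close to $\OPT$.
\item A cluster $C\in\OPT$ is \emph{$(\alpha,\epsilon)$-MPR} if every $\alpha$-perturbed optimum has a cluster $C'$ with $|C\triangle C'|\le\epsilon n$.
\item A pair of points is \emph{$\alpha$-MPR} if it is together in all $\alpha$-perturbed optima or apart in all of them.
\end{enumerate}
We write $\alpha$-MPR for $(\alpha,0)$-MPR. We write PR for the stronger conditions in which all perturbations, metric or not, are allowed.
\end{definition}

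For example, take $k=2$ and two groups of at least two points each, with distance $1$ inside a group and $3$ across. Add a point $s$ with $d(v,s)=1$ and $d(s,v)=3$ for all other $v$. Neither optimal cluster is $2$-MPR, but every pair that avoids $s$ is.

\subsection{Transversals and fractional centers}

A \emph{transversal} is a set of exactly $k$ points that meets every $A_i$. The next lemma is essentially the argument of \cite[Theorems 3.1 and 5.1]{bhw}. We prove it with a single perturbation that serves all center sets.

\begin{lemma}\label{lem:sharp}
Let $\varphi(t)=\max\{t,\min\{2t,2r^*\}\}$ and $d^\sharp=\varphi\circ d$. Then $d^\sharp$ is a metric $2$-perturbation, and $\Vor(Y)$ is optimal under $d^\sharp$ whenever $Y$ has cost at most $2r^*$ under $d$. In particular, $\Vor(Y)$ is a $2$-perturbed optimum for every transversal $Y$.
\end{lemma}

\begin{proof}
We have $t\le\varphi(t)\le2t$. The function $\varphi$ is nondecreasing, and it is subadditive because $\varphi(t)/t$ is nonincreasing. So $d^\sharp$ is a metric $2$-perturbation. The cost of $Y$ under $d^\sharp$ is $\varphi$ of its cost under $d$, and $\varphi(2r^*)=\varphi(r^*)$. A nearest center under $d$ is also a nearest center under $d^\sharp$. Finally, a point of $A_i$ reaches all of $C_i$ within $2r^*$, so a transversal has cost at most $2r^*$.
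\end{proof}

For $x\in\mathbb R^S$ and $U\subseteq S$, call $x(U)=\sum_{u\in U}x_u$ the \emph{mass} of $U$. The standard relaxation at radius $r$ is
\[
\LP(r):\qquad x\in[0,1]^S,\qquad x(S)=k,\qquad x(\In_r(p))\ge1\quad\text{for all }p\in S.
\]
Let $r_0$ be the least input distance at which it is feasible. We can compute $r_0$ in polynomial time, and $r_0\le r^*$. We call the instance \emph{separated} if the sets $A_1,\dots,A_k$ are pairwise disjoint. If two of them intersect, then $k-1$ points meet them all. So the instance is separated whenever every set of $k-1$ centers costs more than $2r^*$.

\begin{fact}\label{fact:mass}
Let $x$ solve $\LP(r)$ for some $r\le r^*$, and let $F$ be its support. Then $x(A_i)\ge1$ for all $i$. If the instance is separated, the sets $F_i=F\cap A_i$ partition $F$ and each has mass exactly $1$.
\end{fact}

Indeed, $A_i\supseteq\In_r(c_i)$, and $k$ disjoint sets of mass at least $1$ use up the total mass $k$. The sets $A_i$ and $F_i$ appear only in our analysis. The algorithms do not know them.

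\section{$k$-center under local perturbation resilience}\label{sec:local}

In this section we recover every resilient cluster and keep the best worst-case ratio. As in \cite{bhw}, the output is a partition with a designated center in each cluster.

\begin{theorem}\label{thm:local}
On every asymmetric $k$-center instance, Algorithm~\ref{alg:local} runs in polynomial time and partitions $S$ into $k$ clusters, each within distance $O(\log^* k)\cdot r^*$ from its center. Every $2$-MPR cluster is one of these clusters, and is within distance $r^*$ from its center.
\end{theorem}

The approximation ratio comes from the following rounding result, in which $\log^* k$ is read as at least $1$.

\begin{theorem}[Archer \cite{archer}]\label{thm:archer}
If $\LP(r)$ is feasible, then $k$ centers of cost $O(\log^* k)\cdot r$ can be found in polynomial time.
\end{theorem}

\begin{algorithm}[h]
\caption{\textsc{Exact recovery of all $2$-MPR clusters}}\label{alg:local}
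\begin{enumerate}
\item Find a solution $x$ of $\LP(r_0)$, with support $F$.
\item For each $p\in S$, let $N(p)=\{u\in F: x(\Pre_p(u))<1\}$. Let $G$ be the undirected graph on $S$ that joins each $p$ to the points of $N(p)$.
\item Output every component $K$ of $G$ with $x(K)=1$, with any point of $F\cap K$ as its center.
\item Let $S'$ be the set of remaining points. If $S'\neq\emptyset$, apply Theorem~\ref{thm:archer} to $S'$ with $x(S')$ centers, and output the Voronoi partition of $S'$.
\end{enumerate}
\end{algorithm}

The set $N(p)$ is the shortest initial segment of $F$ under $\prec_p$ with mass at least $1$. Since $\In_{r_0}(p)$ is an initial segment of $S$ with mass at least $1$,
\begin{equation}\label{eq:N}
x(N(p))\ge1\qquad\text{and}\qquad N(p)\subseteq\In_{r_0}(p).
\end{equation}

\paragraph{Proof idea.}
One resilient cluster with at least two points already constrains the whole instance. If a center could be saved anywhere, we could spend it on splitting that cluster. So the instance is separated, and $F$ falls into $k$ classes of mass one. Any choice of one point per class must reproduce the cluster. This forces its points to rank one entire class first, and keeps that class out of $N(p)$ for every other point $p$.

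\paragraph{Formal analysis.}
By Lemma~\ref{lem:sharp}, a $2$-MPR cluster $C$ belongs to $\Vor(Y)$ for every transversal $Y$. In particular,
\begin{equation}\label{eq:one}
|Y\cap C|=1\quad\text{for every transversal }Y.
\end{equation}

\begin{lemma}\label{lem:sep}
If some $2$-MPR cluster has at least two points, then the instance is separated.
\end{lemma}

\begin{proof}
Let $C=C_i$ be the cluster, and suppose that two of the sets $A_j$ intersect. Then some set $Y_0$ of at most $k-1$ points meets every $A_j$. If $Y_0$ meets $C$, we extend it to a transversal with at least two points in $C$. If $Y_0$ misses $C$ and $|S\setminus C|\ge k$, we extend it to a transversal that misses $C$. Both contradict \eqref{eq:one}.

In the remaining case, $Y_0\subseteq S\setminus C=X\setminus\{c_i\}$, so $c_j\in A_i$ for some $j\ne i$. All clusters other than $C$ are singletons, so some $p\in C$ has $d(c_i,p)=r^*$. Then $d(c_j,p)\le2r^*$, and hence $d^\sharp(c_j,p)\le 2r^*=d^\sharp(c_i,p)$. The clustering $\OPT$ is optimal under $d^\sharp$, and it stays optimal if we move $p$ to $c_j$. This separates $p$ from $c_i$, a contradiction.
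\end{proof}

\begin{lemma}\label{lem:component}
Every $2$-MPR cluster $C$ is a component of $G$, and $x(C)=1$.
\end{lemma}

\begin{proof}
\emph{Case 1: $C=\{c_i\}$.}
Suppose $A_i$ contains a point $u\ne c_i$. As $n>k$, the set $(X\setminus\{c_i\})\cup\{u\}$ extends to a transversal that avoids $c_i$, contrary to \eqref{eq:one}. So $A_i=\{c_i\}$, which gives $x_{c_i}=1$ and $N(c_i)=\{c_i\}$.

Now suppose $c_i\in N(p)$ for some $p\ne c_i$. The set $Z=\Pre_p(c_i)$ has mass less than $1$. So every $A_j$ has a point outside $Z$, and $|S\setminus Z|\ge x(S\setminus Z)>k-1$. Hence some transversal $Y$ avoids $Z$. It contains $c_i$, so $Y(p)=c_i$. This contradicts $C\in\Vor(Y)$.

\emph{Case 2: $|C|\ge2$.}
By Lemma~\ref{lem:sep} and Fact~\ref{fact:mass}, $F$ is partitioned into classes $F_1,\dots,F_k$ of mass $1$. Any choice of one point per class is a transversal. No class has points both inside and outside $C$, since exchanging them would change $|Y\cap C|$. By \eqref{eq:one}, exactly one class $F_a$ lies inside $C$. Thus $F\cap C=F_a$ and $x(C)=1$.

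Let $p\in C$. Any $u\in F_a$ and $v\in F\setminus F_a$ lie in a common transversal $Y$. The center of $C$ in $\Vor(Y)$ is $u$, so $u\prec_p v$. Therefore $N(p)=F_a$.

Let $p\notin C$, and suppose that some $u\in N(p)$ lies in $C$, so that $u\in F_a$. Since $x(\Pre_p(u))<1$, every other class has a point outside $\Pre_p(u)$. These points and $u$ form a transversal $Y$ with $Y(p)=u$. The cluster of $u$ in $\Vor(Y)$ is $C$, so $p\in C$, a contradiction.

We have shown that $C$ is connected in $G$ and that no edge leaves it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $K$ be a component of mass $1$, and let $p\in K$. Then $N(p)\subseteq F\cap K$, and \eqref{eq:N} forces $N(p)=F\cap K$. So every point of $F\cap K$ reaches all of $K$ within $r_0\le r^*$. By Lemma~\ref{lem:component}, all $2$-MPR clusters are among these components.

Suppose there are $s$ such components, so that $x(S')=k-s$. If $S'$ is empty, then $s=k$. Otherwise, $N(p)\subseteq S'$ for all $p\in S'$. By \eqref{eq:N}, the restriction of $x$ to $S'$ solves $\LP(r_0)$ for the instance $S'$ with $k-s$ centers. Step 4 therefore returns $k-s$ clusters of radius $O(\log^*k)\cdot r_0$.
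\end{proof}

In a $2$-MPR instance every cluster is $2$-MPR, so the algorithm returns $\OPT$. This gives \cite[Theorem 3.5]{bhw}. For the same reason, the factor $2$ cannot be lowered unless $NP=RP$ \cite[Theorem 3.6]{bhw}.

Nor can the output be required to be a Voronoi partition of all of $S$. It is NP-hard to distinguish instances of cost at most $1$ from those of cost more than $3$ \cite{chuzhoy}. Given such an instance, allow one more center and add a point $z$ with $d(z,p)=3$ and $d(p,z)=\max\{3,\max d\}$ for all old points $p$. If the old cost is at most $1$, then $\{z\}$ is a $2$-MPR cluster. But any Voronoi partition containing $\{z\}$ gives $k$ centers of cost at most $3$ for the old points.

\section{$k$-center under pairwise perturbation resilience}\label{sec:pairs}

We now drop the assumption that an entire cluster is resilient. Computing a $2$-perturbed optimum is NP-hard, because it yields a $2$-approximation. We show that its restriction to any few points can still be computed.

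\subsection{Clustering a small set of points}

\begin{theorem}\label{thm:tuples}
Given any asymmetric $k$-center instance and any nonempty $W\subseteq S$, Algorithm~\ref{alg:tuples} runs in time $n^{O(|W|)}$ and returns the restriction to $W$ of some $2$-perturbed optimum. In particular, in polynomial time we can label all pairs ``together'' or ``apart'' so that the label of every $2$-MPR pair agrees with $\OPT$.
\end{theorem}

Here and below we suppress a polynomial in the bit length of the distances. The labels determine $\OPT$ when all pairs are resilient, so the factor $2$ is again tight.

\paragraph{Proof idea.}
We guess the center of each point of $W$. A guess requires a small set $T$ of centers to be open and a possibly large set $Z$ to be closed. If the sets $A_i$ overlap a great deal outside $Z$, we can meet them with few points and have room left for $T$. Otherwise a few of them account for all the overlaps. Once the fractional solution opens a whole center in each of those few, the rest are disjoint, and counting mass shows that there is again enough room. We do not know which sets overlap, so we ask that the guess survive every short sequence of such requests.

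\paragraph{Formal analysis.}
The following definition describes the look-ahead.

\begin{definition}
Fix a radius $r$. A pair $(T,Z)$ of subsets of $S$ is \emph{$0$-feasible} if $\LP(r)$ has a solution that equals $1$ on $T$ and $0$ on $Z$. It is \emph{$(\ell+1)$-feasible} if for every $v\in S$ there is $u\in\In_r(v)$, possibly already in $T$, such that $(T\cup\{u\},Z)$ is $\ell$-feasible.
\end{definition}

By induction, an $\ell$-feasible pair is $0$-feasible. We can decide $\ell$-feasibility by solving at most $n^{2\ell}$ linear programs.

\begin{algorithm}[h]
\caption{\textsc{Clustering a set $W$}}\label{alg:tuples}
For each input distance $r$ in increasing order, and for each map $f:W\to S$:
\begin{enumerate}
\item Set $T=f(W)$ and $Z=\bigcup_{p\in W}\Pre_p(f(p))$.
\item If $(T,Z)$ is $2|W|$-feasible at radius $r$, return the partition of $W$ by the value of $f$.
\end{enumerate}
\end{algorithm}

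\begin{lemma}[Extension]\label{lem:extend}
If $(T,Z)$ is $\ell$-feasible at a radius $r\le r^*$ and $\ell\ge2|T|$, then some transversal contains $T$ and avoids $Z$.
\end{lemma}

\begin{proof}
Put $A_i'=A_i\setminus Z$. By $0$-feasibility and Fact~\ref{fact:mass}, each $A_i'$ is nonempty, $T\cap Z=\emptyset$, and $|S\setminus Z|\ge k$. So it suffices to find \emph{at most} $k$ points outside $Z$ that include $T$ and meet every $A_i'$. Join two indices $i\ne j$ if $A_i'\cap A_j'\ne\emptyset$, and take a maximal matching $M$ in this graph on $[k]$.

\emph{Case 1: $|M|\ge|T|$.} Take a common point for each matched pair, a point of $A_i'$ for each unmatched $i$, and all of $T$. This uses at most $k-|M|+|T|\le k$ points.

\emph{Case 2: $|M|<|T|$.} Fewer than $\ell$ indices are matched. Apply the definition of feasibility with $v=c_i$ for each matched $i$ in turn. Since $\In_r(c_i)\subseteq A_i$, we obtain a set $T'\supseteq T$ that meets $A_i$ for every matched $i$, and such that $(T',Z)$ is $0$-feasible. Let $x$ be a witness, and note that $T'\cap Z=\emptyset$.

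Let $I$ be the set of indices $i$ for which $A_i'$ misses $T'$. These indices are unmatched, so by maximality the sets $A_i'$ with $i\in I$ are pairwise disjoint. Each has mass at least $1$, because $x(Z)=0$. Therefore
\[
|T'|+|I|\le x(T')+\sum_{i\in I}x(A_i')\le k.
\]
We take $T'$ together with one point of $A'_i$ for each $i\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuples}]
For $r=r^*$ and $f(p)=X(p)$, we have $T\subseteq X$ and $Z\cap X=\emptyset$. This pair is $\ell$-feasible for every $\ell$: answer each request $v$ with $X(v)$, and use the indicator vector of $X$. So the algorithm stops at some radius $r\le r^*$, after solving $n^{O(|W|)}$ linear programs.

Let $f$ be the map it accepts. Lemma~\ref{lem:extend} gives a transversal $Y$ that contains $f(p)$ and avoids $\Pre_p(f(p))$ for every $p\in W$. Hence $Y(p)=f(p)$ on $W$. The output is the restriction of $\Vor(Y)$, which is a $2$-perturbed optimum by Lemma~\ref{lem:sharp}. For the last claim, run the algorithm on every pair.
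\end{proof}

\subsection{From pairs to a clustering}

Labels on pairs define a graph $J$ on $S$, whose edges are the pairs labeled ``together''. We say that $J$ \emph{agrees} with a partition on a pair if the pair is an edge exactly when it lies in one part.

To turn $J$ into a partition we use the folklore $3$-approximation for cluster vertex deletion. While $J$ has an induced path on three vertices, delete these three vertices. What remains is a disjoint union of cliques. Let $\mathcal Q(J)$ consist of these cliques and of the deleted points as singletons.

\begin{lemma}\label{lem:clean}
Let $B\subseteq S$.
\begin{enumerate}
\item Let $C\in\OPT$ with $|C|>3|B|$. If $J$ agrees with $\OPT$ on all pairs $p\in C\setminus B$, $q\in S\setminus B$, then some $K\in\mathcal Q(J)$ has $|K\triangle C|\le3|B|$.
\item If $J$ agrees with $\OPT$ on all pairs in $S\setminus B$, then $\dist(\mathcal Q(J),\OPT)\le3|B|$.
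\item From any partition $\mathcal Q$ we can efficiently compute a partition $\mathcal Q'$ with exactly $k$ parts such that $\dist(\mathcal Q',\OPT)\le2\,\dist(\mathcal Q,\OPT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B'$ be the union of $B$ and the deleted triples that meet $B$. The triples are disjoint, so $|B'|\le3|B|$.

(1) The set $C\setminus B$ is a clique and a component of $J-B$. So a deleted triple that avoids $B$ also avoids $C$, and no point of $C\setminus B'$ is deleted. Choose $p\in C\setminus B'$, and let $K$ be its part. If $q\in K\setminus B'$ and $q\neq p$, then $q$ is adjacent to $p$, so $q\in C$. If $q\in C\setminus B'$ and $q\neq p$, then $q$ is adjacent to $p$ and not deleted, so $q\in K$. Thus $K\triangle C\subseteq B'$.

(2) The graph $J-B$ is a disjoint union of cliques, so every deleted triple meets $B$. On $S\setminus B'$, the graph $J$ therefore agrees with both $\mathcal Q(J)$ and $\OPT$.

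(3) Let $e=\dist(\mathcal Q,\OPT)$, and let $\mathcal Q$ have $k'$ parts. If $k'>k$, then at most $e$ points lie outside the $k$ largest parts, and we add them to one of those parts. If $k'\le k$, then $k-k'\le e$, and we split off $k-k'$ singletons. In both cases $\dist(\mathcal Q',\mathcal Q)\le e$.
\end{proof}

Theorem~\ref{thm:tuples} and parts 2 and 3 of the lemma give the following.

\begin{corollary}
Suppose that all pairs inside some unknown set of at least $(1-\epsilon)n$ points are $2$-MPR. Then a $k$-clustering that is $6\epsilon$-close to $\OPT$ can be found in polynomial time.
\end{corollary}

\section{$k$-center under $(2,\epsilon)$-perturbation resilience}\label{sec:eps}

In this section different perturbations may move different points. We first give an algorithm for separated instances, and then show that the problem is hard without a side condition.

\subsection{Separated instances}

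\begin{theorem}\label{thm:eps}
On every separated asymmetric $k$-center instance, Algorithm~\ref{alg:eps} returns in polynomial time a partition $\mathcal Q$ with the following properties, for all $\epsilon\ge0$ at once.
\begin{enumerate}
\item For every $(2,\epsilon)$-MPR cluster $C$ with $|C|>2400\,\epsilon n$, some $K\in\mathcal Q$ has $|K\triangle C|\le2400\,\epsilon n$.
\item If the instance is $(2,\epsilon)$-MPR, then $\mathcal Q$ is $2400\,\epsilon$-close to $\OPT$, whatever the cluster sizes. It yields a clustering with exactly $k$ parts that is $4800\,\epsilon$-close to $\OPT$.
\end{enumerate}
\end{theorem}

Since $k<n$, Lemma~\ref{lem:sep} shows that every $2$-MPR instance is separated. So the case $\epsilon=0$ once more gives \cite[Theorem 3.5]{bhw}.

It is convenient to spread each fractional center over an interval. Given a solution $x$ of $\LP(r_0)$, let
\[
\Omega=\{(u,t):u\in S,\ 0\le t<x_u\}.
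\]
For a subset $E$ of $\Omega$, we write $|E|$ for its total length. We extend $\prec_p$ to $\Omega$ by comparing first $u$ and then $t$. Let $H_p$ and $R_p$ be the initial segments of $\Omega$ under $\prec_p$ of lengths $1/2$ and $1$, respectively. Each is a union of at most $n$ intervals.

\begin{algorithm}[h]
\caption{\textsc{Clustering under $(2,\epsilon)$-MPR}}\label{alg:eps}
\begin{enumerate}
\item Find a solution $x$ of $\LP(r_0)$, and compute $H_p$ and $R_p$ for all $p\in S$.
\item Let $J$ join $p$ and $q$ if $|H_p\cap H_q|\ge0.05$ or $|R_p\cap R_q|\ge0.6$.
\item Return $\mathcal Q(J)$.
\end{enumerate}
\end{algorithm}

\paragraph{Proof idea.}
Drawing one center from each class $F_i$ according to $x$ gives a random transversal $Y$. Resilience implies that few points are misplaced by $\Vor(Y)$ with noticeable probability. So it is enough that $J$ agree with $\Vor(Y)$ on each pair with some constant probability, however the unknown classes are arranged. If $H_p$ and $H_q$ overlap, then $p$ and $q$ often share a center. If they barely overlap, then $p$ and $q$ are often apart, unless both segments lie mostly in one class. The segments $R_p$ and $R_q$ deal with this exception.

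\paragraph{Formal analysis.}
Let $\Omega_i$ be the part of $\Omega$ over $F_i$. By Fact~\ref{fact:mass}, the sets $\Omega_1,\dots,\Omega_k$ partition $\Omega$ and have length $1$. Draw independent uniform \emph{samples} $\omega_i\in\Omega_i$, and let $Y$ be the set of their first coordinates. Then $Y$ is a transversal. Two points $p,q$ are together in $\Vor(Y)$ exactly when the same sample comes first under $\prec_p$ and under $\prec_q$.

\begin{lemma}\label{lem:together}
If $pq$ is an edge of $J$, then $p$ and $q$ are together in $\Vor(Y)$ with probability at least $1/400$.
\end{lemma}

\begin{proof}
Let $I$ and $U$ be the intersection and the union of an initial segment for $p$ and an initial segment for $q$. Put $a_i=|U\cap\Omega_i|$ and $b_i=|I\cap\Omega_i|$. The two points are together if one sample falls in $I$ and no other falls in $U$. This event has probability
\[
\pi=\sum_i b_i\prod_{j\ne i}(1-a_j).
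\]

Suppose $|H_p\cap H_q|\ge0.05$, and use $H_p$ and $H_q$. Then $|U|=1-|I|$, so each product is at least $1-|U|=|I|$. Hence $\pi\ge|I|^2\ge1/400$.

Suppose $|R_p\cap R_q|\ge0.6$, and use $R_p$ and $R_q$. Then $|U|\le1.4$ and $|U\setminus I|\le0.8$. If some $a_i\ge0.9$, then $b_i\ge0.1$ and $\sum_{j\ne i}a_j\le0.5$, so $\pi\ge0.05$. Otherwise we use the inequality $1-a\ge10^{-a/0.9}$, which holds on $[0,0.9]$ by convexity. Each product is then at least $10^{-14/9}>0.01$, so $\pi\ge0.006$.
\end{proof}

\begin{lemma}\label{lem:apart}
If $p\neq q$ and $pq$ is not an edge of $J$, then $p$ and $q$ are apart in $\Vor(Y)$ with probability at least $1/400$.
\end{lemma}

\begin{proof}
We begin with a general bound. Let $E\subseteq H_p$ and $\lambda>0$. Suppose that for each $i$ there is a set $D_i\subseteq\Omega\setminus(H_p\cup\Omega_i)$ of length at least $\lambda$ that precedes all of $E\cap\Omega_i$ under $\prec_q$. No such set is needed when $E\cap\Omega_i$ is empty. We claim that
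\begin{equation}\label{eq:apart}
\Pr[p,q\text{ are apart}]\ge\tfrac12|E|(1-e^{-\lambda}).
\end{equation}
To see this, condition on $\omega_i\in E$. With probability at least $1/2$, all other samples miss $H_p$. Conditioned on that as well, they remain independent, and $\omega_j$ falls in $D_i$ with probability at least $|D_i\cap\Omega_j|$. So one of them falls in $D_i$ with probability at least $1-e^{-\lambda}$. In that case $\omega_i$ is first for $p$ but not for $q$. These events are disjoint for different $i$, since in each of them $\omega_i$ is the only sample in $H_p$. Summing over $i$ proves \eqref{eq:apart}. The same bound holds with $p$ and $q$ exchanged.

Now suppose that $p$ and $q$ are apart with probability less than $1/400=0.0025$. Put $P=H_p\setminus H_q$ and $Q=H_q\setminus H_p$. Both have length more than $0.45$, and all of $Q$ precedes all of $P$ under $\prec_q$. Choose $a$ to maximize $|Q\cap\Omega_a|$.

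\emph{Step 1: $|Q\cap\Omega_a|>0.43$.}
Otherwise $|Q\setminus\Omega_i|\ge0.02$ for all $i$. Then \eqref{eq:apart} with $E=P$ and $D_i=Q\setminus\Omega_i$ gives probability at least $\frac12(0.45)(1-e^{-0.02})>0.004$.

\emph{Step 2: $|P\cap\Omega_a|>0.43$.}
Otherwise \eqref{eq:apart} with $E=P\setminus\Omega_a$ and $D_i=Q\cap\Omega_a$ for $i\ne a$ gives probability at least $\frac12(0.02)(1-e^{-0.43})>0.003$.

\emph{Step 3.}
We have $|\Omega_a\setminus R_p|+|\Omega_a\setminus R_q|\ge1-|R_p\cap R_q|>0.4$. The conclusions of Steps 1 and 2 are together symmetric in $p$ and $q$, so we may assume $|\Omega_a\setminus R_q|>0.2$. As $|\Omega_a|=|R_q|$, also $|R_q\setminus\Omega_a|>0.2$. Put
\[
E=(P\cap\Omega_a)\setminus R_q,\qquad D_a=R_q\setminus(H_p\cup\Omega_a).
\]
Since $Q\subseteq R_q$ and $|\Omega_a\setminus(P\cup Q)|<0.14$, we have $|E|>0.06$. Since $|H_p\setminus\Omega_a|<0.07$, we have $|D_a|>0.13$. The set $D_a$ lies inside $R_q$ and $E$ lies outside it, so \eqref{eq:apart} applies. It gives probability at least $\frac12(0.06)(1-e^{-0.13})>0.003$, a contradiction.
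\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
By Lemma~\ref{lem:sharp}, $\Vor(Y)$ is always a $2$-perturbed optimum. For each outcome $Y$ we fix a set $M(Y)$ of at most $\epsilon n$ points.

For part 1, let $M(Y)=C\triangle C'$, where $C'\in\Vor(Y)$ is the cluster promised by resilience, and call a pair \emph{relevant} if it has a point in $C$. For part 2, let $M(Y)$ be a smallest set whose removal makes $\Vor(Y)$ equal to $\OPT$, and call every pair relevant. In both cases, $\Vor(Y)$ and $\OPT$ treat every relevant pair outside $M(Y)$ in the same way.

Let $B=\{p:\Pr[p\in M(Y)]\ge1/800\}$. These probabilities sum to at most $\epsilon n$ over all $p$, so $|B|\le800\,\epsilon n$. On a relevant pair outside $B$, the partitions $\Vor(Y)$ and $\OPT$ differ with probability less than $1/400$. By Lemmas~\ref{lem:together} and~\ref{lem:apart}, $J$ agrees with $\Vor(Y)$ on that pair with probability at least $1/400$. So $J$ agrees with $\OPT$ on that pair. Both parts now follow from Lemma~\ref{lem:clean}.
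\end{proof}

\subsection{Hardness under $(\alpha,\epsilon)$-perturbation resilience}\label{sec:hard}

Balcan et al.\ \cite{bhw} showed by padding that the \emph{cost} remains hard to approximate under $(\alpha,\epsilon)$-PR. In their instances, however, it is easy to cluster almost all points correctly. We show that for asymmetric distances this is hard too. For symmetric distances and $\alpha\ge2$, in contrast, any $2$-approximation is $\epsilon$-close to $\OPT$ by Lemma~\ref{lem:sharp}.

\begin{theorem}\label{thm:hard}
Fix $\alpha\ge1$, $\epsilon>0$, and $0\le\gamma<1/2$. Unless $P=NP$, no polynomial-time algorithm finds a partition that is $\gamma$-close to $\OPT$ on all $(\alpha,\epsilon)$-PR instances of asymmetric $k$-center.
\end{theorem}

We reduce from hypergraph vertex cover.

\begin{theorem}[Dinur et al.\ \cite{dgkr}; see also \cite{chuzhoy}]\label{thm:dgkr}
For every $\delta>0$ there are a constant $\Delta(\delta)$ and a polynomial-time reduction from SAT to hypergraphs $(U,E)$ with nonempty edges and $1\le|E|\le\Delta(\delta)|U|$, such that the following holds. If the formula is satisfiable, some set of at most $\delta|U|$ vertices meets every edge. Otherwise, every set of more than $\delta|U|$ vertices contains an edge.\footnote{The gap is stated for weighted vertices in Lemmas 4.2 and 4.3 of the arXiv version of \cite{dgkr}. When that construction starts from the constant-degree Raz verifier for 3SAT-5, it has constant degree, and its weights are in constantly many fixed rational ratios. Duplicating each vertex a constant number of times gives the form stated here.}
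\end{theorem}

\paragraph{Proof idea.}
We color the layered instance of \cite{chuzhoy} and attach a large group of points to each color. A group forms its own cluster if some center has its color, and otherwise joins a common hub. For a satisfiable formula the radius is small, so nearly all centers are tied up in a separate set of points and few colors are used. For an unsatisfiable formula, every solution of constant radius uses nearly all colors.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\alpha$ is an integer. Put $\beta=\alpha+1$ and $h=\alpha\beta+1$. Choose a rational $\eta>0$ with $4\eta\le\epsilon$ and $2(\gamma+2\eta)<1-\eta$. Define constants
\[
\rho_1=\eta,\qquad \delta_i=\frac{\rho_i}{2h},\qquad \rho_{i+1}=\frac{\rho_i}{2\Delta(\delta_i)}\qquad(1\le i<h).
\]

\emph{The layers.}
Given a formula, apply Theorem~\ref{thm:dgkr} with each $\delta_i$ to get hypergraphs $(U_i,E_i)$. Replace the $i$th one by $\lceil1/\eta\rceil\prod_{j<i}|E_j|\prod_{j>i}|U_j|$ disjoint copies of itself, which preserves its stated properties. Each hypergraph now has as many edges as the next one has vertices. So we can form layers $V_1,\dots,V_h$ in which the $i$th hypergraph has vertex set $V_i$ and edge set $V_{i+1}$.

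Let $V=\bigcup_iV_i=\{v_1,v_2,\dots\}$ and $N=|V_1|\ge1/\eta$. Since $|V_{i+1}|\le\Delta(\delta_i)|V_i|$,
\begin{equation}\label{eq:rho}
\rho_{i+1}|V_{i+1}|\le\tfrac12\rho_i|V_i|,\qquad\text{and hence}\qquad\rho_i|V_i|\le\eta N.
\end{equation}
Give the points of $V_1$ distinct colors $1,\dots,N$. Give each edge in $V_{i+1}$ the color of one of its members.

\emph{The instance.}
Set $k=\lfloor\eta N\rfloor+|V|+1$ and $L=k+2|V|+1$. The points are $V$, a hub $z$, a set $B$ of $|V|$ further points, and groups $P_1,\dots,P_N$ of $L$ \emph{sinks} each. Note that $L\le\eta n$. There are arcs
\begin{itemize}
\item of length $1$ from $z$ to each point of $V_1$, and from each $v\in V_i$ to each edge in $V_{i+1}$ that contains $v$;
\item of length $\beta$ from each point of $B$ to each other point of $B$;
\item of length $\beta^{-1}$ from $z$ to each sink;
\item of length $\beta^{-t-1}$ from $v_t$ to each sink of $P_j$, where $j$ is the color of $v_t$.
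\end{itemize}
Let $d$ be the minimum of $h$ and the shortest-path distance. The instance has polynomial size. Opening $z$, all of $V$, and one point of $B$ shows that $r^*\le\beta$.

Let $Y$ be an optimal center set for any $\alpha$-perturbation, and let $\mathcal C$ be a clustering it induces there. The cost of $Y$ under $d$ is at most $\alpha r^*<h$, so $z\in Y$. Call a color \emph{used} if some point of $Y\cap V$ has it.

The only other points at distance less than $1$ to a sink of $P_j$ are $z$ and the points of color $j$. Their distances are distinct negative powers of $\beta>\alpha$. So the perturbation keeps them in the same order, and ahead of all remaining points. Hence, if $j$ is used, all of $P_j\setminus Y$ goes to one center of color $j$. If $j$ is unused, all of $P_j\setminus Y$ goes to $z$.

\emph{Case 1: the formula is satisfiable.}
By \eqref{eq:rho}, the vertex covers have total size at most $\sum_i\delta_i|V_i|\le\eta N$. Together with $z$ and $B$ they show that $r^*\le1$. So $Y$ has cost at most $\alpha<\beta$ under $d$, which forces $B\subseteq Y$. Therefore at most $\eta N$ colors are used.

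Remove the non-sinks and the sinks in $Y$, which are at most $L$ points, and remove the groups of used colors. All remaining points are in the cluster of $z$. So $\mathcal C$ is $2\eta$-close to the partition $\mathcal P_{\mathrm{yes}}=\{S\}$.

\emph{Case 2: the formula is unsatisfiable.}
We claim that fewer than $\eta N$ colors are unused. Suppose not. Call a point of $V_1$ \emph{clean} if its color is unused, and call an edge in $V_{i+1}$ clean if all its members are. Clean points have unused colors, so none of them is in $Y$.

We show by induction that $V_i$ has at least $\rho_i|V_i|$ clean points. This holds for $i=1$. From the clean points of $V_i$, delete one member of each clean edge. The rest contains no edge, so it has at most $\delta_i|V_i|$ points. By \eqref{eq:rho}, the number of clean edges is thus at least
\[
(\rho_i-\delta_i)|V_i|\ge\tfrac12\rho_i|V_i|\ge\rho_{i+1}|V_{i+1}|.
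\]
In particular, $V_h$ has a clean point. Only clean points and $z$ have paths to it, and those from $z$ have length $h$. So $Y$ has cost $h$, a contradiction.

Now remove the non-sinks, the sinks in $Y$, and the groups of unused colors. This shows that $\mathcal C$ is $2\eta$-close to the partition $\mathcal P_{\mathrm{no}}$ whose parts are $P_1,\dots,P_N$ and the set of non-sinks.

\emph{Deciding the formula.}
In either case, all optimal clusterings of all $\alpha$-perturbations are $2\eta$-close to a single partition. So the instance is $(\alpha,4\eta)$-PR, and hence $(\alpha,\epsilon)$-PR. A partition that is $\gamma$-close to $\OPT$ is $(\gamma+2\eta)$-close to $\mathcal P_{\mathrm{yes}}$ in Case 1 and to $\mathcal P_{\mathrm{no}}$ in Case 2. It cannot be that close to both, because
\[
\dist(\mathcal P_{\mathrm{yes}},\mathcal P_{\mathrm{no}})=n-L\ge(1-\eta)n>2(\gamma+2\eta)n.
\]
Computing its distance to $\mathcal P_{\mathrm{yes}}$ therefore decides satisfiability.
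\end{proof}

\section{Conclusion}

The tractability of asymmetric $k$-center at $\alpha=2$ does not depend on the whole instance being stable. Any single cluster or pair that resists $2$-perturbations can be recovered exactly, whatever the rest of the input looks like. On separated instances, the error grows only linearly with the instability. Two questions remain open. The first is to find the best constant in Theorem~\ref{thm:eps}. The second is whether one clustering can achieve both that error bound and the approximation ratio of Theorem~\ref{thm:local}.

\end{document}
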